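# Estimating the correlation of a bivariate moving average process before the observation window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bivariate non-semimartingale moving average process with known Gamma kernels, observed on $[0,1]$. Its stochastic correlation $\rho$ is Hölder continuous, independent of the driving noise, and satisfies $|\rho_0|<1$. We ask whether the correlation at *negative* times can be estimated consistently. If $\int_0^1P(t)^2(1-\rho_t^2)^{-1}dt=\infty$ for every non-zero polynomial $P$, then an explicit estimator recovers the integrated correlation over any compact interval of the past. Otherwise all pasts give equivalent laws. For a Jacobi correlation, the first case occurs almost surely when, and only when, $\rho$ touches $\pm1$ in the window. If it does, if neither boundary is absorbing, and if the two kernel exponents do not differ by exactly $1/2$, then the minimax rate with $n$ observations is $(\log n)^{-1/2}$.

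## 1 Introduction

This article determines when high frequency observations of two dependent processes identify their correlation at times before the observations began.

Granelli and Veraart (2017) introduced the model
$$Y^{(j)}_t=\int_{-\infty}^t g_j(t-s)\,dW^{(j)}_s,\qquad d\langle W^{(1)},W^{(2)}\rangle_s=\rho_s\,ds,$$
and proved that a scaled realised covariation converges to $\int_0^t\rho_s\,ds$. Central limit theorems and feasible statistics followed in Granelli and Veraart (2019) and Passeggeri and Veraart (2019). These results concern the observation window, although the data depend on the whole past of $\rho$. For Ornstein–Uhlenbeck kernels nothing more can be expected, because the past enters only through $\mathbf Y_0$. Outside the semimartingale framework it enters through infinitely many variables. Can we then estimate, say, $\int_{-2}^{-1}\rho_s\,ds$ from data on $[0,1]$?

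We answer this for Gamma kernels, the main example of Granelli and Veraart (2017). The answer does not depend on the kernel parameters. It depends only on how closely $\rho$ approaches $\pm1$ inside the window, and either the whole past of $\rho$ is determined or no two pasts can be told apart with certainty. Their example of a correlation process, the Jacobi diffusion, can fall on either side. Under Feller's non-attainment condition the past is never determined. If the condition fails, the past is determined immediately after the first visit to $\pm1$, even when the time spent there has Lebesgue measure zero.

The closest results we know are of three kinds.

- Barndorff-Nielsen and Schmiegel (2009) and Gärtner and Podolskij (2015) showed that the limit of the realised variance can involve volatility from before the window. This comes from singularities of the kernel away from the origin, which Gamma kernels do not have.
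- When a Wright–Fisher (Jacobi) diffusion is observed directly, hitting a boundary can reveal a drift parameter without error; see Jenkins (2024). Here the hit reveals an entire unobserved path.
- Fractional operators have unique continuation properties. Ghosh, Rüland, Salo and Uhlmann (2020) combine these with Tikhonov regularisation to reconstruct a function from exact data on an open set, and the stability is logarithmic (Rüland and Salo, 2020). We borrow the use of Tikhonov regularisation. In our problem the data may carry non-vanishing white noise at almost every time, and we find the exact condition on the noise level under which continuation succeeds.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in Section 5, and Appendix A collects the facts about diffusions that we use.

## 2 The setting

Let $W^{(1)},\tilde W$ be independent Brownian measures on $\mathbb R$, and let $\rho$ be a process independent of them. Put $dW^{(2)}=\rho\,dW^{(1)}+\sqrt{1-\rho^2}\,d\tilde W$ and define $\mathbf Y=(Y^{(1)},Y^{(2)})$ as above. We observe $\mathbf Y_{k/n}$ for $k=0,\dots,n$. Two assumptions hold throughout.

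**Assumption 2.1.** The kernels are $g_j(x)=x^{\delta_j}e^{-\lambda_jx}1_{\{x>0\}}$, with known $\delta_j\in(-\frac12,0)\cup(0,\frac12)$ and $\lambda_j>0$.

**Assumption 2.2.** For a known $\alpha\in(0,1]$, the paths of $\rho$ belong to the set $\mathcal R$ of locally $\alpha$-Hölder functions $r:(-\infty,1]\to[-1,1]$ with $|r_0|<1$.

By independence we may condition on $\rho$. We write $\mathbb P_r$ for the law of $(\mathbf Y_t)_{t\in[0,1]}$ on $C([0,1];\mathbb R^2)$ given $\rho=r$, and $\mathcal R(r)$ for the set of paths in $\mathcal R$ that agree with $r$ on $[0,1]$. Fix a compact interval $I\subset(-\infty,0)$ of positive length. Our target is
$$\theta(r)=\int_Ir_s\,ds.$$

### 2.1 Contact with the boundary

We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

**Definition 2.3.** A path $r\in\mathcal R$ is *revealing* if
$$\int_0^1\frac{P(t)^2}{1-r_t^2}\,dt=\infty\quad\text{for every non-zero real polynomial }P.$$

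**Example 2.4.** A path with $|r|<1$ on $[0,1]$ is not revealing. A Lipschitz path that touches $\pm1$ infinitely often in $[0,1]$ is revealing, since $P$ would have to vanish at every contact. A path with a single contact, at $t=\frac12$, is revealing if $1-r_t=\exp(-1/|t-\frac12|)$ nearby, but not if $1-r_t$ is a power of $|t-\frac12|$.

For rates we need a quantitative version.

**Definition 2.5.** A path $r\in\mathcal R$ has *thick contact* if there are a sign $\kappa$ and constants $t_0,\vartheta,\Lambda>0$ with the following property. For every small $\varepsilon>0$ there is a probability measure $\mu_\varepsilon$ on $[t_0,1]$ such that
$$\mu_\varepsilon(J)\le\Lambda|J|^\vartheta\ \text{ for all intervals }J,\qquad \mu_\varepsilon(dt)\le\frac{\Lambda\varepsilon^\vartheta\,dt}{1+\kappa r_t+\varepsilon}.\tag{1}$$

Such a path is revealing. If the integral in Definition 2.3 were finite, the second bound would give $\int P^2d\mu_\varepsilon\to0$. But the first bound keeps half of the mass at a fixed distance from the zeros of $P$.

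### 2.2 The estimator

Write $B^{(j)}_s=W^{(j)}([-s,0])$ for the past noise. Then $B=(B^{(1)},B^{(2)})$ belongs to
$$\mathcal H=L^2\big((0,\infty),(1+s)^{-3}ds;\mathbb R^2\big),$$
and $\mathbb E\|B\|^2=1$. For $z\in\mathbb C\setminus(-\infty,0]$ and $f\in\mathcal H$ define, with principal powers,
$$k_j(z,s)=-\frac{\sin\pi\delta_j}{\pi}\,z^{-\delta_j-1}e^{-\lambda_jz}\,\frac{s\,g_j(s)}{z+s},\qquad A_jf(z)=-\int_0^\infty\partial_sk_j(z,s)f_j(s)\,ds.$$
The function $k_j$ is a variant of the kernels used to condition fractional Brownian motion on its past (Gripenberg and Norros, 1996; Hairer, 2005). Integration by parts gives $A_jB(z)=\int_0^\infty k_j(z,s)\,dB^{(j)}_s$. Each $A_jf$ is analytic, and real on $(0,\infty)$. By the Cauchy–Schwarz inequality,
$$|A_jf(z)|\le C_R\|f\|\operatorname{dist}(z,(-\infty,0])^{-4}\qquad\text{for }|z|\le R.\tag{2}$$
We put $A^\kappa=A_2+\kappa A_1$ for $\kappa\in\{1,-1,i\}$.

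**Step 1: removing the kernels.** For $\phi\in C_c^2(0,1)$ let
$$Z_j(\phi)=\frac{\sin\pi\delta_j}{\pi\delta_j}\int_0^1\big(e^{-\lambda_jt}\phi(t)\big)''\int_0^t(t-u)^{-\delta_j}e^{\lambda_ju}Y^{(j)}_u\,du\,dt.$$
Let $\hat Z_j(\phi)$ be the same expression with $Y^{(j)}_{\lfloor nu\rfloor/n}$ in place of $Y^{(j)}_u$. Lemma 5.1 shows that
$$Z_j(\phi)=\int_0^1\phi\,dW^{(j)}+\int_0^1\phi(t)A_jB(t)\,dt.\tag{3}$$
So the past acts as an analytic drift. For $\kappa=\pm1$, we see $A^\kappa B$ in white noise of intensity $2(1+\kappa\rho_t)$.

**Step 2: the noise level.** Fix a non-negative $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, and let $\phi_{m,k}(t)=\sqrt m\,\psi(mt-k)$. Set
$$H=\min(\delta_1,\delta_2)+\tfrac12,\quad q=\lceil6+3/\alpha\rceil,\quad m=\lfloor n^{H/(3q)}\rfloor,\quad M=m^q,\quad\varepsilon=m^{-\alpha/2}.$$
For $1\le k<m$, let $\hat r_k$ be the point of $[-1,1]$ nearest to the local realised covariation
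$$m^{-6}\sum_{l=0}^{m^6-1}\hat Z_1(\phi_{M,kM/m+l})\,\hat Z_2(\phi_{M,kM/m+l}).$$

**Step 3: the past noise.** For $\nu=(k,\kappa)$ with $1\le k<m$ and $\kappa=\pm1$, put
$$\hat X_\nu=\hat Z_2(\phi_{m,k})+\kappa\hat Z_1(\phi_{m,k}),\qquad L_\nu f=\int_0^1\phi_{m,k}A^\kappa f\,dt,\qquad\hat w_\nu=\frac1{1+\kappa\hat r_k+\varepsilon}.$$
Let $\hat B$ minimise $\|f\|^2+\sum_\nu\hat w_\nu(\hat X_\nu-L_\nu f)^2$ over $\mathcal H$. Write $\|f\|_{\hat w}^2=\|f\|^2+\sum_\nu\hat w_\nu(L_\nu f)^2$.

**Step 4: a realised variance over $I$.** Let $\chi\in C_c^\infty(-\infty,0)$ take values in $[0,1]$ and equal one near $I$. Let $\Psi(u)=(1-\cos u)/(\pi u^2)$ be the Fejér kernel. For $K\in\{1,2,4,\dots\}$ define
$$G_K^\kappa f(x)=\int_{\mathbb R}K\Psi(K(x-y))\,\chi(y)\,A^\kappa f(y+i/K)\,dy.$$
Introduce the constants
$$\gamma_j=\frac{\sin\pi\delta_j}{\pi}e^{-i\pi\delta_j},\quad a=|\gamma_1|^2+|\gamma_2|^2,\quad b_\kappa=2\operatorname{Re}(\kappa\gamma_1\bar\gamma_2),\quad c_0=\frac\pi2(1-e^{-2}).$$
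Let $\mathcal K=\{1,-1\}$ if $|\delta_1-\delta_2|\ne\frac12$, and $\mathcal K=\{i\}$ otherwise. Then $b_\kappa\ne0$ for $\kappa\in\mathcal K$, and we set
$$T_K^\kappa(f)=\frac1{b_\kappa}\Big(\frac1{c_0K}\int_I|G_K^\kappa f|^2dx-a|I|\Big),\qquad\hat V_n(K,\kappa)=\int_I\sup_{\|f\|_{\hat w}\le1}|G_K^\kappa f(x)|^2dx.$$
Among the pairs with $K\le n$, $\kappa\in\mathcal K$ and $\hat V_n(K,\kappa)\le1$, choose $(\hat K,\hat\kappa)$ with $K$ largest, breaking ties by a fixed rule. The estimator is
$$\hat\theta_n=T_{\hat K}^{\hat\kappa}(\hat B),$$
with $\hat\theta_n=0$ if there is no such pair. It uses no prior information on where or how $\rho$ approaches $\pm1$.

## 3 Results

### 3.1 A weak law of large numbers and its converse

**Theorem 3.1.** *If $r\in\mathcal R$ is revealing, then $\hat\theta_n\to\int_Ir_s\,ds$ in $\mathbb P_r$-probability.*

By dominated convergence, $\hat\theta_n\to\int_I\rho_s\,ds$ in probability on the event that $\rho$ is revealing. The condition cannot be weakened, even with continuous observation.

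**Theorem 3.2.** *Let $r,r'\in\mathcal R$ be distinct. If they agree on $[0,1]$ and are not revealing, then $\mathbb P_r$ and $\mathbb P_{r'}$ are equivalent. In every other case they are mutually singular.*

Equivalent measures have the same limits in probability. So if $r$ is not revealing, no estimator is consistent at two members of $\mathcal R(r)$ with different values of $\theta$.

### 3.2 The rate of convergence

**Theorem 3.3.** *Let $r\in\mathcal R$.*

*(i) If $r$ has thick contact and $|\delta_1-\delta_2|\ne\frac12$, then*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{r'\in\mathcal R(r)}\mathbb P_{r'}\Big(|\hat\theta_n-\theta(r')|>\frac x{\sqrt{\log n}}\Big)=0.$$

*(ii) If $\int_0^1(1-r_t^2)^{-p}dt<\infty$ for some $p>0$, then there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\sup_{r'\in\mathcal R(r)}\mathbb P_{r'}\Big(|\tilde\theta_n-\theta(r')|\ge\frac c{\sqrt{\log n}}\Big)\ge\frac14,$$
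*where $\tilde\theta_n$ ranges over all functions of $(\mathbf Y_{k/n})_{0\le k\le n}$.*

The restriction on the exponents in (i) holds automatically when both kernels are decreasing.

### 3.3 Jacobi correlation

Suppose that, for $t\ge0$,
$$d\rho_t=\frac{\varsigma^2}4\big(d_-(1-\rho_t)-d_+(1+\rho_t)\big)dt+\varsigma\sqrt{1-\rho_t^2}\,dW^*_t,\tag{4}$$
where $\varsigma>0$, $d_\pm\ge0$ and $W^*$ is a further Brownian motion. The past of $\rho$ is arbitrary, subject to Assumption 2.2 with $\alpha<\frac12$. Let $\tau=\inf\{t\ge0:|\rho_t|=1\}$. Then $\mathbb P(\tau=1)=0$, and $\mathbb P(\tau<1)>0$ exactly when Feller's condition $\min(d_+,d_-)\ge2$ fails.

**Theorem 3.4.** *Almost surely, $\rho$ has thick contact on $\{\tau<1\}$ and is not revealing on $\{\tau>1\}$. If $d_+,d_->0$, then $\rho$ almost surely satisfies the hypothesis of Theorem 3.3(ii). If also $|\delta_1-\delta_2|\ne\frac12$, then the minimax rate over $\mathcal R(\rho)$ is $(\log n)^{-1/2}$ almost surely on $\{\tau<1\}$, and $\hat\theta_n$ attains it.*

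## 4 Conclusion

For known Gamma kernels and a correlation satisfying Assumption 2.2, we have found exactly when the observation window determines the earlier correlation. In the Jacobi model, Feller's condition therefore governs identifiability as well as boundary behaviour. The rate shows that the effect is mainly of theoretical interest: in the setting of the last part of Theorem 3.4, $n$ observations in the window give the accuracy that about $\log n$ observations on $I$ would give.

We have not treated unknown kernels or stochastic volatility. We have also not determined the optimal rate when $|\delta_1-\delta_2|=\frac12$ or when the correlation is absorbed at $\pm1$, although Theorem 3.1 gives consistency in both cases.

## 5 Proofs

Positive constants $c,C$ may change from line to line. Interchanges of Lebesgue and Wiener integrals are justified by Bochner integrability in $L^2$.

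### 5.1 Proof of Theorem 3.1

In this subsection, constants and $O_{\mathbb P}$-bounds depend on $r$ only through its restriction to $[0,1]$. They are therefore uniform over $\mathcal R(r)$.

#### 5.1.1 Preliminary estimates

**Lemma 5.1.** *Identity (3) holds.*

*Proof.* We suppress $j$. Let $c_\delta=\sin(\pi\delta)/(\pi\delta)=1/(\Gamma(1+\delta)\Gamma(1-\delta))$. We have
$$e^{\lambda u}Y_u=\int_0^u(u-v)^\delta e^{\lambda v}dW_v+\int_0^\infty(u+s)^\delta e^{-\lambda s}dB_s.$$
The Beta integral gives
$$c_\delta\int_0^t(t-u)^{-\delta}e^{\lambda u}Y_u\,du=\int_0^t(t-v)e^{\lambda v}dW_v+\int_0^\infty\Theta(t,s)e^{-\lambda s}dB_s,$$
where
$$\Theta(t,s)=c_\delta(t+s)\int_0^{t/(t+s)}y^{-\delta}(1-y)^\delta dy.$$
Differentiating twice, $\partial_t^2\Theta=-c_\delta\delta\,(s/t)^{\delta+1}/(t+s)=e^{\lambda(t+s)}k(t,s)$. Multiply by $(e^{-\lambda t}\phi)''$ and integrate by parts twice. ∎

Let $X_\nu$ be defined as $\hat X_\nu$, with $Z_j$ in place of $\hat Z_j$. Let $w_\nu=(1+\kappa r_{k/m}+\varepsilon)^{-1}$.

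**Lemma 5.2.** *We have $\mathbb E(\hat X_\nu-X_\nu)^2\le Cm^{-8}$, and*
$$\max_k|\hat r_k-r_{k/m}|=O_{\mathbb P}(m^{-2}),\qquad\max_\nu|\hat w_\nu/w_\nu-1|=O_{\mathbb P}(m^{-3/2}).$$

*Proof.* The variogram of a Gamma kernel satisfies $\mathbb E(Y^{(j)}_t-Y^{(j)}_u)^2\le C|t-u|^{2H}$ on $[0,1]$ (Granelli and Veraart, 2017). Every test function $\phi$ in Steps 2 and 3 has $C^2$-norm at most $CM^{5/2}$. Since $n^H\ge M^3$ and $q\ge9$,
$$\|\hat Z_j(\phi)-Z_j(\phi)\|_{L^2(\mathbb P)}\le CM^{-1/2}\le Cm^{-4}.$$
This proves the first claim.

Next, $|k_j(t,s)|\le t^{-3/2}g_j(s)$ for $0<t\le1$. The functions in Step 2 are supported in $[1/m,1]$, so for them the last term of (3) has $L^2$-norm at most $CM^{-1/2}m^{3/2}\le Cm^{-3}$. Hence, up to an $L^1$-error $Cm^{-3}$, the average in Step 2 is an average of $m^6$ independent products $\int\phi\,dW^{(1)}\int\phi\,dW^{(2)}$. These have variance at most $2$, and their means are within $Cm^{(6-q)\alpha}\le Cm^{-3}$ of $r_{k/m}$. Thus $\mathbb E|\hat r_k-r_{k/m}|\le Cm^{-3}$, and summing over $k$ gives the second claim. The third follows because $\hat w_\nu\le\varepsilon^{-1}\le m^{1/2}$. ∎

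#### 5.1.2 Convergence when the past noise is known

**Lemma 5.3.** *For all $K$ and all $\kappa\in\mathcal K$, we have $\mathbb E|T_K^\kappa(B)-\theta(r)|\le CK^{-1/2}$.*

*Proof.* Let $v_j(s)=s^{\delta_j+1}e^{-\lambda_js}$, which is analytic in the right half-plane. For $z=y+i/K$ with $y\in\operatorname{supp}\chi$, we have $\arg z=\arg(-z)+\pi$. Therefore
$$k_j(z,s)=\frac{\gamma_j\,v_j(s)}{v_j(-z)(z+s)},\qquad\Big|k_j(z,s)-\frac{\gamma_j}{z+s}\Big|\le\frac C{1+s},$$
uniformly in $K$ and $y$. Put
$$Q(u)=\int_{\mathbb R}\frac{\Psi(u-y)}{y+i}\,dy=-i\int_0^1(1-\xi)e^{-\xi}e^{i\xi u}d\xi.$$
Then $|Q(u)|\le C/(1+|u|)$, and $\int|Q|^2=c_0$ by Plancherel's theorem.

For $x\in I$ we have $\int K\Psi(K(x-y))(1-\chi(y))\,dy\le C/K$. Also, $s\mapsto(y+i/K+s)^{-1}$ has $L^2$-norm at most $\sqrt{\pi K}$ for every real $y$. It follows that
$$G_K^\kappa B(x)=S(x)+R(x),\qquad S(x)=\int_0^\infty KQ(K(x+s))\,d\big(\gamma_2B^{(2)}_s+\kappa\gamma_1B^{(1)}_s\big),$$
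with $\mathbb E|R(x)|^2\le C$.

Let $h=(a+b_\kappa r)1_{(-\infty,0)}$. The Itô isometry gives
$$K^{-1}\mathbb E\int_I|S|^2dx=\int_{\mathbb R}|Q(u)|^2\int_Ih(x-u/K)\,dx\,du.$$
As $h$ is bounded, this differs from $c_0\int_Ih$ by at most $C\int|Q(u)|^2\min(|u|/K,1)\,du\le CK^{-1/2}$.

For the variance, let $Q^*(v)=\int|Q(u)Q(u+v)|\,du$. It belongs to $L^2$ by Young's inequality, since $Q\in L^{4/3}$. Both $|\mathbb ES(x)S(x')|$ and $|\mathbb ES(x)\overline{S(x')}|$ are at most $CKQ^*(K(x-x'))$. The Gaussian fourth moment formula gives
$$\operatorname{Var}\Big(K^{-1}\int_I|S|^2dx\Big)\le C\iint_{I^2}Q^*(K(x-x'))^2dx\,dx'\le C/K.$$
Finally, $K^{-1}\mathbb E\int_I(2|S||R|+|R|^2)\,dx\le CK^{-1/2}$. ∎

#### 5.1.3 The effect of estimating the past noise

Define $\|\cdot\|_w$ and the deterministic quantity $V_n(K,\kappa)$ as in Section 2.2, with $w$ in place of $\hat w$.

**Proposition 5.4.** *Let $K_n\le n$ be powers of two, and let $\kappa\in\mathcal K$. If $V_n(K_n,\kappa)\le\frac12$ for all large $n$, then $\hat\theta_n-\theta(r)=O_{\mathbb P}(K_n^{-1/2})$.*

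*Proof.* By (3), $X_\nu=L_\nu B+\xi_\nu$ with $\xi_\nu=\int\phi_{m,k}\,d(W^{(2)}+\kappa W^{(1)})$ for $\nu=(k,\kappa)$. The $\xi_\nu$ are centred, mutually independent and independent of $B$. Hölder continuity gives $w_\nu\mathbb E\xi_\nu^2\le C$.

Let $B^\circ$ be the minimiser in Step 3 computed from $X$ and $w$. Its normal equations give, for all $f\in\mathcal H$,
$$\langle B^\circ-B,f\rangle_w=\sum_\nu w_\nu\xi_\nu L_\nu f-\langle B,f\rangle.$$
The right side has second moment at most $C\|f\|_w^2$. Apply this to the Riesz representers of the real and imaginary parts of $f\mapsto G_K^\kappa f(x)$. For every pair $(K,\kappa)$ we obtain
$$\mathbb E\int_I|G_K^\kappa(B^\circ-B)|^2dx\le CV_n(K,\kappa).\tag{5}$$

From now on we work on the event $\max_\nu|\hat w_\nu/w_\nu-1|\le\frac12$, whose probability tends to one. Subtracting the two sets of normal equations gives
$$\langle\hat B-B^\circ,f\rangle_{\hat w}=\sum_\nu\big[\hat w_\nu(\hat X_\nu-X_\nu)+(\hat w_\nu-w_\nu)(X_\nu-L_\nu B^\circ)\big]L_\nu f.$$
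By minimality, $\sum w_\nu(X_\nu-L_\nu B^\circ)^2\le\|B\|^2+\sum w_\nu\xi_\nu^2=O_{\mathbb P}(m)$. Take $f=\hat B-B^\circ$ and use the Cauchy–Schwarz inequality and Lemma 5.2. This yields
$$\|\hat B-B^\circ\|_w^2=O_{\mathbb P}(\varepsilon^{-1}m^{-7}+m^{-2})=o_{\mathbb P}(1).\tag{6}$$

On our event, $\hat V_n\le2V_n$ and $V_n\le2\hat V_n$. So $(\hat K,\hat\kappa)$ exists and lies in the deterministic set $\mathcal S_n$ of pairs with $K\ge K_n$ and $V_n(K,\kappa)\le2$. Since $K$ runs through powers of two, (5), (6) and Lemma 5.3 give
$$\sum_{\mathcal S_n}K^{-1}\int_I|G_K^\kappa(\hat B-B)|^2dx=O_{\mathbb P}(K_n^{-1}),\qquad\sum_{\mathcal S_n}|T_K^\kappa(B)-\theta(r)|=O_{\mathbb P}(K_n^{-1/2}).$$
The second bound also shows that $\max_{\mathcal S_n}K^{-1}\int_I|G_K^\kappa B|^2dx=O_{\mathbb P}(1)$. Expanding the square in $T_K^\kappa(\hat B)$ now gives
$$\max_{\mathcal S_n}|T_K^\kappa(\hat B)-\theta(r)|=O_{\mathbb P}(K_n^{-1/2}).\qquad∎$$

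#### 5.1.4 Unique continuation

**Lemma 5.5.** *Fix $t_0\in(0,1)$. For all large $n$, all $f\in\mathcal H$ and $\kappa=\pm1$,*
$$\int_{t_0}^1\frac{A^\kappa f(t)^2}{1+\kappa r_t+\varepsilon}\,dt\le C\|f\|_w^2.$$

*Proof.* By (2) and Cauchy's estimate, $A^\kappa f$ is Lipschitz on $[t_0/2,1]$ with constant $C\|f\|$. Consider a block $[k/m,(k+1)/m]$ meeting $[t_0,1]$, and let $\nu=(k,\kappa)$. On this block,
$$A^\kappa f(t)^2\le Cm(L_\nu f)^2+Cm^{-2}\|f\|^2.$$
Also $(1+\kappa r_t+\varepsilon)^{-1}\le2w_\nu\le2m^{1/2}$ there, because $m^{-\alpha}=o(\varepsilon)$. Integrate and sum over the blocks. ∎

**Lemma 5.6.** *If $\delta_1\ne\delta_2$ and $A_2f=\pm A_1f$, then $A_1f=A_2f=0$.*

*Proof.* With $v_j$ as in Lemma 5.3, let $\Phi_j(u)=\int_0^\infty\partial_s(e^{-us}v_j(s))f_j(s)\,ds$. This function is analytic for $\operatorname{Re}u>-\lambda_j$ and grows at most linearly on $[0,\infty)$. For $t>0$,
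$$A_jf(t)=\frac{\sin\pi\delta_j}\pi\,t^{-\delta_j-1}e^{-\lambda_jt}\int_0^\infty e^{-ut}\Phi_j(u)\,du.$$
If $A_jf\not\equiv0$, then $\Phi_j$ vanishes to some finite order $l_j\ge0$ at zero. Watson's lemma gives $A_jf(t)\sim C_jt^{-\delta_j-l_j-2}e^{-\lambda_jt}$ as $t\to\infty$, with $C_j\ne0$. These asymptotics cannot agree up to sign for $j=1,2$, because $\delta_1-\delta_2$ is not an integer. ∎

*Proof of Theorem 3.1.* Choose $t_0>0$ with $|r|<1$ on $[0,t_0]$. There is a sign $\kappa_0$ such that $\int_{t_0}^1P^2/(1+\kappa_0r)\,dt=\infty$ for every non-zero polynomial $P$. Otherwise the product of the polynomials for the two signs would contradict Definition 2.3. The integral is then also infinite with $P$ replaced by any non-zero real-analytic function on $(0,\infty)$. Indeed, on $[t_0,1]$ such a function is a polynomial times a continuous function without zeros.

Put $\kappa=\kappa_0$ if $\mathcal K=\{1,-1\}$, and $\kappa=i$ otherwise. Let $f_n$ satisfy $\|f_n\|_w\le1$ at sample size $n$, and let $f$ be a weak subsequential limit in $\mathcal H$. Along the subsequence, $A^{\kappa_0}f_n\to A^{\kappa_0}f$ pointwise. Lemma 5.5 and Fatou's lemma give
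$$\int_{t_0}^1\frac{(A^{\kappa_0}f)^2}{1+\kappa_0r}\,dt<\infty,$$
so $A^{\kappa_0}f=0$. Hence $A^\kappa f=0$, by Lemma 5.6 if $\kappa=i$.

It follows that $G_K^\kappa f_n(x)\to0$ for each $K$ and $x$. The sequence $f_n$ was arbitrary, so (2) and dominated convergence give $V_n(K,\kappa)\to0$ for each fixed $K$. Proposition 5.4 applies with $K_n\to\infty$ sufficiently slowly. ∎

### 5.2 Proof of Theorem 3.2

If $r$ and $r'$ differ on $[0,1]$, Lemma 5.2 provides a statistic with different constant limits under the two laws. If they agree there and are revealing, Theorem 3.1 provides one, for a suitable $I$. Passing to a subsequence that converges almost surely under both laws proves singularity.

Now let $r=r'$ on $[0,1]$, and suppose that $\int_0^1P^2/(1-r^2)\,dt<\infty$ for a non-zero polynomial $P$. Since $|r_0|<1$, we may discard factors and assume that all zeros of $P$ lie in $(0,1]$. Let $p$ be its degree, so that $|P(-s)|\ge c(1+s)^p$ for $s\ge0$.

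We build both models from the same $W^{(1)},\tilde W$. They share the process $\mathbf Y^+$ with components $\int_0^tg_j(t-u)\,dW^{(j)}_u$. The law of $\mathbf Y^+$ is quasi-invariant under translations by
$$\mathcal C=\Big\{(g_1*f_1,\,g_2*f_2):\ \int_0^1\frac{f_1^2+f_2^2}{1-r^2}\,dt<\infty\Big\}.$$
This is the Cameron–Martin theorem with drifts $f_1$ for $W^{(1)}$ and $(f_2-rf_1)/\sqrt{1-r^2}$ for $\tilde W$.

Call $N=(N^{(1)},N^{(2)})$ *mild* if its components are Wiener integrals of deterministic functions against the time-reversed pasts of $W^{(1)}$ and $\tilde W$, and
$$d\langle N^{(j)}\rangle_s\le C\min(s^{2\alpha},1)\,ds.$$
Let $\mathbf U^N$ have components $\int_0^\infty g_j(t+s)\,dN^{(j)}_s$, for $t\in[0,1]$.

**Lemma 5.7.** *There are fixed continuous paths $e_1,\dots,e_{2p+2}$ with the following property. For every mild $N$ there is a Gaussian vector $\ell(N)$ such that, almost surely,*
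$$\mathbf U^N-\sum_l\ell_l(N)e_l\in\mathcal C.$$
*If $dN=1_J\,dB$, where $J\subset(0,\infty)$ is a compact interval of positive length on which $|r_{-s}|<1$, then $\ell(N)$ is non-degenerate.*

*Proof.* Put $\omega_j(u)=\pi^{-1}\sin(\pi\delta_j)u^{-\delta_j}e^{-\lambda_ju}$. Then
$$g_j(t+s)=g_j(s)e^{-\lambda_jt}+\int_0^tg_j(t-u)\,\omega_j(u)\,\frac{g_j(s)}{u+s}\,du.\tag{7}$$
To check this for $s>t$, cancel the exponentials and expand $(u+s)^{-1}$ in powers of $u/s$. The Beta integrals give the binomial series of $(t+s)^{\delta_j}$. Analyticity in $s$ extends (7) to all $s>0$.

Polynomial division gives
$$\frac1{u+s}=\sum_{l=0}^{p-1}\frac{u^lP_l(s)}{P(-s)}+\frac{P(u)}{P(-s)(u+s)},$$
where $P_l$ has degree exactly $p-1-l$. Insert this in (7) and integrate against $dN^{(j)}_s$. In component $j$ we obtain the paths $e^{-\lambda_jt}$ and $g_j*(u^l\omega_j)$, $l<p$, with coefficients
$$\int_0^\infty g_j\,dN^{(j)},\qquad\int_0^\infty\frac{g_j(s)P_l(s)}{P(-s)}\,dN^{(j)}_s.$$
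These define the $e_l$ and $\ell(N)$. Non-degeneracy holds because $P(-s),P_0,\dots,P_{p-1}$ are linearly independent and $|r_{-s}|<1$ on $J$.

The remainder is $g_j*f_j$, where
$$f_j(u)=\omega_j(u)P(u)\int_0^\infty\frac{g_j(s)}{P(-s)(u+s)}\,dN^{(j)}_s.$$
Choose $0<\alpha'\le\alpha$ with $\alpha'+\max_j\delta_j<\frac12$. Then
$$\mathbb Ef_j(u)^2\le CP(u)^2u^{-2\delta_j}\int_0^\infty\frac{s^{2\delta_j+2\alpha'}}{(u+s)^2}\,ds\le CP(u)^2u^{2\alpha'-1}.$$
This is integrable against $du/(1-r_u^2)$ on $[0,1]$, since $1-r^2$ is bounded below near zero. ∎

Let $\mathbb Q$ be the law of $\mathbf Y^++\sum_l\zeta_le_l$, where the $\zeta_l$ are standard normal and independent of each other and of $\mathbf Y^+$. It is quasi-invariant under translations by $\mathcal C'=\mathcal C+\operatorname{span}(e_l)$.

Choose an interval $J$ as in Lemma 5.7 that works for both $r$ and $r'$. This is possible near zero. In the model with correlation $r$, write
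$$\mathbf Y=\mathbf Y^++\mathbf U^J+\mathbf U,$$
where $\mathbf U^J$ comes from $1_J\,dB$ and $\mathbf U$ from the rest of the past. The three terms are independent.

Conditioning on $B$ and using Lemma 5.7, the law of $\mathbf Y^++\mathbf U^J$ is equivalent to that of $\mathbf Y^++\sum\ell_le_l$. The latter is equivalent to $\mathbb Q$, because $\ell$ has a positive density and is independent of $\mathbf Y^+$. The same holds for $r'$, so
$$\mathbb P_r\sim\mathbb E\,\mathbb Q(\,\cdot-\mathbf U),\qquad\mathbb P_{r'}\sim\mathbb E\,\mathbb Q(\,\cdot-\mathbf U').$$
Finally, $r_0=r'_0\in(-1,1)$ and both paths are Hölder continuous, so $\mathbf U-\mathbf U'=\mathbf U^N$ for a mild $N$. By Lemma 5.7, $\mathbf U-\mathbf U'\in\mathcal C'$ almost surely. Hence the two mixtures have the same null sets. ∎

### 5.3 Proof of Theorem 3.3

#### 5.3.1 The upper bound

The next lemma combines two classical devices, the two-constants theorem and almost analytic extension.

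**Lemma 5.8.** *Let $\mu$ be a probability measure on $[t_0,1]$ satisfying the first bound in (1). Let $\kappa=\pm1$, $\|f\|\le1$ and $\int(A^\kappa f)^2d\mu\le\eta$, where $0<\eta<1$. Then*
$$\sup_x|G_K^\kappa f(x)|\le C/K\qquad\text{whenever }K\le c\log(1/\eta).$$
*The constants depend only on $t_0,\vartheta,\Lambda,\chi$ and the kernels.*

*Proof.* Write $F=A^\kappa f$. We first show that
$$|F(x+iy)|\le Cy^{-8}\eta^{c_1y}\qquad\text{for }x\in\operatorname{supp}\chi,\ 0<y\le2.\tag{8}$$

Put $\zeta_0=\sqrt{x+iy}$ and $\sigma=\frac12\min(\operatorname{Re}\zeta_0,\sqrt{t_0})$, so that $\sigma\ge cy$. Let $D$ be the disc with centre $\sigma+R+i\operatorname{Im}\zeta_0$ and radius $R$. Choose $R$ large, independently of $x$ and $y$. Then $D$ contains $[\sqrt{t_0},1]$ at distance at least $\sqrt{t_0}/4$ from $\partial D$, and it contains $\zeta_0$ at distance at least $\sigma$ from $\partial D$.

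For $\zeta\in D$ and $s\ge0$ we have $|\zeta^2+s|=|\zeta+i\sqrt s|\,|\zeta-i\sqrt s|\ge\sigma^2$. So (2) gives $|F(\zeta^2)|\le M_0:=C\sigma^{-8}$ on $D$, and we may take $M_0\ge2$.

Let $E=\{u\in[\sqrt{t_0},1]:F(u^2)^2\le2\eta\}$. Let $\mu'$ be the image of $\mu$ under the square root, restricted to $E$. Its mass is at least $\frac12$ by Markov's inequality. The Green function of $D$ satisfies
$$\frac{\operatorname{dist}(\zeta,\partial D)\operatorname{dist}(u,\partial D)}{8R^2}\le\mathcal G_D(\zeta,u)\le\log\frac{2R}{|\zeta-u|}.$$
The potential $U(\zeta)=\int\mathcal G_D(\zeta,u)\,\mu'(du)$ is harmonic off $E$ and vanishes on $\partial D$. The lower bound gives $U(\zeta_0)\ge c\sigma$. The upper bound and (1) give $U\le C_1$ on $D$. Hence
$$\log\frac{|F(\zeta^2)|}{M_0}+\frac{\log(1/\eta)}{2C_1}\,U(\zeta)$$
is subharmonic on $D\setminus E$, with non-positive upper limits on $\partial D\cup E$. The maximum principle, applied at $\zeta_0$, proves (8).

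Now let $|\xi|\le K\le\frac12c_1\log(1/\eta)$. Set
$$\tilde\chi(x+iy)=\sum_{l=0}^9\chi^{(l)}(x)\frac{(iy)^l}{l!},$$
so that $|\bar\partial\tilde\chi|\le Cy^9$. On $\operatorname{supp}\chi\times(0,1]$, (8) gives $|F(z+i/K)e^{-i\xi z}|\le Cy^{-8}e^{-Ky}$. Green's formula on the strip $0<y<1$ yields
$$\Big|\int\chi(x)F(x+i/K)e^{-i\xi x}dx\Big|\le Ce^{-K}+C\int_0^1ye^{-Ky}dy\le CK^{-2}.$$
The Fourier transform of $K\Psi(K\,\cdot)$ is $(1-|\xi|/K)_+$, so Fourier inversion completes the proof. ∎

*Proof of Theorem 3.3(i).* Let $\kappa$ be the sign in Definition 2.5. It belongs to $\mathcal K$. If $\|f\|_w\le1$, then (1) and Lemma 5.5 give
$$\int(A^\kappa f)^2d\mu_\varepsilon\le C\varepsilon^\vartheta\le n^{-c}$$
for large $n$. By Lemma 5.8 there are powers of two $K_n\asymp\log n$ with $V_n(K_n,\kappa)\le CK_n^{-2}$. Proposition 5.4, which is uniform over $\mathcal R(r)$, gives the result. ∎

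#### 5.3.2 The lower bound

*Proof of Theorem 3.3(ii).* Choose $r^0\in\mathcal R(r)$ vanishing on $I$. Choose a non-zero smooth $\varphi$ supported in $I$, with $0\le\varphi\le1$. Under $r^0+u\varphi$, where $|u|\le\frac12$, the sample is centred Gaussian with covariance matrix of the form $\Sigma+u\Sigma'$.

For $\mathbf x=(x_{j,k})\in\mathbb R^{2n+2}$, put $F_j(s)=\sum_kx_{j,k}\,g_j(k/n-s)$. Then
$$\mathbf x^\top\Sigma\mathbf x\ge\int_{-\infty}^1(1-|r^0|)(F_1^2+F_2^2)\,ds,\qquad\mathbf x^\top\Sigma'\mathbf x=2\int_I\varphi F_1F_2\,ds.\tag{9}$$

We first show that the least eigenvalue of $\Sigma$ is at least $n^{-C}$ for large $n$. Normalise $\mathbf x$ so that its largest entry in absolute value is $|x_{j,k}|=1$. Let $J=(k/n-h,k/n)$ with $h=n^{-8}$. On $J$, the terms of $F_j$ with index below $k$ vanish. The $k$th term has derivative of modulus at least $ch^{-1/2}=cn^4$. The derivatives of the remaining terms sum to at most $Cn^{5/2}$. So $|F_j'|\ge1$ on $J$, and $|F_j|\ge h/8$ outside a subset of measure at most $h/4$.

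By the integrability assumption and Markov's inequality, for a suitable $C$ we also have $1-|r^0|\ge n^{-C}$ on $J$ outside a subset of measure at most $h/4$. For $k=0$ this follows from $|r_0|<1$ instead. Thus (9) gives $\mathbf x^\top\Sigma\mathbf x\ge n^{-C}h^3/128$. Since $|\mathbf x|^2\le2n+2$, the claim follows.

Let $\beta_l$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. By (9), $|\beta_l|\le1$. The functions $s\mapsto g_j(t-s)$ are analytic and bounded on a fixed complex neighbourhood of $I$, uniformly in $t\in[0,1]$. By Bernstein's approximation theorem they are within $Ce^{-cN}$, on $I$, of polynomials of degree less than $N$. Hence $\Sigma'$ is within $Cne^{-cN}$ in operator norm of a matrix of rank at most $2N$. All but $2N$ of the $\beta_l$ therefore satisfy $|\beta_l|\le n^Ce^{-cN}$. Taking $N$ to be a large multiple of $\log n$ gives
$$\sum_l\beta_l^2\le C\log n.$$

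The Kullback–Leibler divergence between the laws of the sample under $r^0+u\varphi$ and $r^0$ is
$$\frac12\sum_l\big(u\beta_l-\log(1+u\beta_l)\big)\le Cu^2\log n.$$
Take $u=c(\log n)^{-1/2}$ with $c$ small. By Pinsker's inequality the total variation distance is at most $\frac12$. The two values of $\theta$ differ by $u\int\varphi$. So under one of the two laws, any estimator errs by at least half this amount with probability at least $\frac14$. ∎

### 5.4 Proof of Theorem 3.4

We use the notation of Appendix A. Constants may depend on the path.

On $\{\tau>1\}$ the function $(1-\rho^2)^{-1}$ is bounded on $[0,1]$, so $\rho$ is not revealing. Suppose that $\tau<1$ and, by symmetry, that $\rho_\tau=1$. Then $d_+<2$. We verify (1) with $\kappa=-1$ and $t_0=\tau$.

If $d_+=0$, then $\rho=1$ on $[\tau,1]$, and the uniform distribution on this interval satisfies (1).

Let $0<d_+<2$, and choose $\tau'\in(\tau,1]$ before any absorption at $-1$. The process $\mathfrak s(\rho_t)=\bar W_{\Gamma_t}$ is Hölder continuous on $[0,\tau']$, because $\rho$ is Hölder continuous and so is $\mathfrak s$ on the range of $\rho$. By (A4), $\Gamma_t-\Gamma_u$ is at most a constant times the oscillation of $\mathfrak s(\rho)$ over $[u,t]$. So $\Gamma$ is Hölder continuous. By (A3), $t\mapsto\mathfrak l^y_{\Gamma_t}$ is then Hölder continuous, uniformly in $y$.

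On $[\tau,\tau']$ consider the measure
$$\tilde\mu_\varepsilon(dt)=\frac{1_{\{1-\rho_t\le\varepsilon\}}\,dt}{\mathfrak m([1-\varepsilon,1])}.$$
By (10), it is an average of the measures $d\mathfrak l^{\mathfrak s(x)}_{\Gamma_t}$ over $x\in[1-\varepsilon,1]$. It therefore satisfies the first bound in (1), uniformly in $\varepsilon$. By (A3), its mass converges to $\mathfrak l^{\mathfrak s(1)}_{\Gamma_{\tau'}}>0$ as $\varepsilon\to0$. Since $\mathfrak m([1-\varepsilon,1])\asymp\varepsilon^{d_+/2}$,
$$\tilde\mu_\varepsilon(dt)\le\frac{C\varepsilon^{1-d_+/2}\,dt}{1-\rho_t+\varepsilon}.$$
Normalising $\tilde\mu_\varepsilon$ and taking the smaller of the two exponents proves thick contact.

If $d_+,d_->0$, there is no absorption. Then (10) and the boundedness of the local time give
$$\int_0^1(1-\rho_t^2)^{-p}dt\le C\int_{-1}^1(1-x^2)^{-p}\,\mathfrak m(dx)<\infty$$
for $0<p<\frac12\min(d_+,d_-)$. The last assertion now follows from Theorem 3.3. ∎

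## A Background results

Facts (A1) and (A2) are Feller's boundary classification and the time change representation of a one-dimensional diffusion, applied to (4); see Itô and McKean (1965, Chapters 4 and 5).

**(A1)** The solution of (4) is locally Hölder continuous of every order below $\frac12$. The endpoint $\pm1$ is unattainable if $d_\pm\ge2$, instantaneously reflecting if $0<d_\pm<2$, and absorbing if $d_\pm=0$. In the last two cases it is reached before time one with positive probability. The law of $\tau$ has no finite atoms.

**(A2)** The scale function and speed measure are given by
$$\mathfrak s'(x)=(1-x)^{-d_+/2}(1+x)^{-d_-/2},\qquad\mathfrak m(dx)=\varsigma^{-2}(1-x)^{d_+/2-1}(1+x)^{d_-/2-1}dx.$$
Before absorption, $\mathfrak s(\rho_t)=\bar W_{\Gamma_t}$. Here $\bar W$ is a Brownian motion reflected at the finite endpoints of $\mathfrak s((-1,1))$, and $\Gamma$ is continuous and strictly increasing. With $\mathfrak l$ the occupation density of $\bar W$,
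$$\int_0^tf(\rho_u)\,du=\int_{-1}^1f(x)\,\mathfrak l^{\mathfrak s(x)}_{\Gamma_t}\,\mathfrak m(dx)\qquad\text{for }f\ge0.\tag{10}$$

The next two properties hold almost surely on bounded time intervals. They pass from Brownian motion to $\bar W$ by folding.

**(A3)** The local time is jointly continuous, and Hölder continuous in time uniformly in the level. At a fixed level it becomes positive immediately after the first visit (Revuz and Yor, 1999, Chapter VI).

**(A4)** There is a random $c>0$ such that the oscillation of the path over every subinterval of length $h$ is at least $ch$. This is a weak form of the result of Csörgő and Révész (1979) that the least such oscillation has order $\sqrt{h/\log(1/h)}$ as $h\to0$.
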